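# Self-Correcting Macro-Actions in POMDPs: Horizon-Linear Regret from Covering a Single Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the regret bound of Flaspohler, Roy and Fisher for value-of-information (VoI) macro-actions in partially observable Markov decision processes (POMDPs). Their bound contains an assumed Lipschitz constant, and the general estimate of that constant makes the regret quadratic in the horizon. We give a point-based planner that needs no Lipschitz assumption. Its regret is linear in the horizon whenever the open-loop belief dynamics contract by some factor $k<1$, whatever the sensor. The belief points need to cover the trajectories of only one comparison policy, and only on average. The planner clips its $\alpha$-vectors from below, and a new execution rule provably attains the inflated values. Unless NP = RP, no polynomial-time planner improves our exponent of $1/(1-k)$, and none obtains a comparable guarantee from smoothness of the optimal value function alone.

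## 1 Introduction

Point-based POMDP planners perform backups on a finite belief set $\mathcal B$. Covering every reachable belief is usually too expensive. Open-loop macro-actions are attractive because a policy that seldom branches on observations reaches far fewer beliefs. Flaspohler, Roy and Fisher [1] build macro-actions by ignoring observations whose VoI is at most a threshold $\tau$. With $H_\gamma=\sum_{t<H}\gamma^t$, their Theorem 5.2 bounds the regret by

$$H_\gamma\Big(\tau+\delta_{\mathcal B}\Big(3L+\frac{R_{max}}{1-k\gamma}+L\gamma k\Big)\Big).$$

Here $\delta_{\mathcal B}$ is a covering radius, $k$ is the contraction coefficient of the open-loop dynamics, and $L$ is an assumed Lipschitz constant of the value functions.

Two difficulties remain. First, the estimate of $L$ given in [1] is $R_{max}H_\gamma$. Keeping the guaranteed loss per step fixed therefore requires a finer cover as the horizon grows. Second, a cover of one good policy says nothing about how to return once an approximation error has driven the agent away from that policy's beliefs.

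We address both with a planner that corrects such errors without extra belief points. If $\mathcal B$ covers the beliefs reachable under an optimal policy, or under the exact VoI policy of Section 3, then our main result (Theorem 5.1 and Corollary 5.2) gives the regret bound

$$V^*_H(b_0)-V^{MA}_H(b_0)\le H_\gamma(\tau+K\delta_{\mathcal B}),\qquad K=(2R_{max}+\tau)\min\Big\{H_\gamma,\frac{5121}{(1-k)^{3/2}}\Big\}.\tag{1}$$

For every $k<1$, the coefficient $K$ is bounded independently of the horizon, the discount, the sensor and the number of states. The full theorem also refines the other two terms. It replaces $\delta_{\mathcal B}$ by an average distance along any comparison policy, and it charges $\tau$ only for the observations saved relative to that policy.

Section 4 describes the planner and Section 5 analyzes it. Section 6 proves the two computational lower bounds.

## 2 Related Work

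Point-based value iteration (PBVI) has error $O(R_{max}\delta_{\mathcal B}/(1-\gamma)^2)$ when all reachable beliefs are covered [2]. Hsu, Lee and Rong [3] obtain the same order from a suitable cover of the optimally reachable beliefs. Theirs is the closest earlier guarantee under single-policy coverage. A recent bound for quantized controllers also carries a factor $(1-\gamma)^{-2}$ [4].

Among successors of [1], Laouar, Ho and Sunberg [5] analyze a relative VoI threshold for exact backups and tree search. We borrow their representation of an open-loop step by a null observation. Kong and Indelman [6] derive computable bounds for open-loop simplifications of a belief tree. Charging a price for sensing is an older idea [7].

Contraction of the transitions was used for approximate filtering in [8] and for planning in [9], where the value bounds remain superlinear in the horizon. Horizon-free regularity of the *optimal* value is known under stronger hypotheses, such as positive transition matrices [10] or a filter contraction that, for the discrete metric and an arbitrary sensor, requires $k<1/3$ [11]. Such regularity shows that a good recovery policy exists. Theorem 6.1(b) shows that it does not suffice for efficient planning from a single-policy cover.

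Truncating value iterates to control their span is familiar in fully observed problems [12]. So is the principle that a function lying below its own backup is attained by a policy; see [13] for POMDPs. Our contribution is an explicit function of this kind that dominates the clipped point-based value.

## 3 Planning Preliminaries

Consider a POMDP $(\mathcal S,\mathcal A,T,R,\mathcal Z,O,b_0,H,\gamma)$ with standard Borel $\mathcal S$ and $\mathcal Z$, finite $\mathcal A$, $|R|\le R_{max}$, $R_{max}>0$ and $0<\gamma\le1$. Action $a$ in state $s$ produces $S'\sim T(\cdot\mid s,a)$ and $Z\sim O(\cdot\mid S',a)$. Horizon $h$ means that $h$ rewards remain.

Write $b\cdot\alpha=\int\alpha\,db$ and $\operatorname{osc}\alpha=\sup\alpha-\inf\alpha$, so that

$$|(b-b')\cdot\alpha|\le\tfrac12\|b-b'\|_1\operatorname{osc}\alpha.\tag{2}$$

The contraction coefficient of the open-loop belief update is the Dobrushin coefficient

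$$k=\sup_{a,s,s'}\tfrac12\|T(\cdot\mid s,a)-T(\cdot\mid s',a)\|_1 .$$

Put $\eta=1-k$. Under any one action, the transition laws from any two states have a common submeasure of mass $\eta$.

A *decision* $\bar a$ consists of an action $a$ and a choice of open or closed loop. In open loop, $Z$ is replaced by a constant symbol. Policies select decisions, and $b_t$ is the posterior given the decisions and the observations received.

For a policy $\pi$, let $V_h^\pi$ be its expected discounted reward and $N_h^\pi\le H_\gamma$ its expected discounted number of closed-loop steps. Let $V_h^*=\sup_\pi V_h^\pi$. For $\tau\ge0$, define the priced reward and priced value

$$r(s,\bar a)=R(s,a)-\tau\mathbf 1\{\bar a\text{ is closed-loop}\},\qquad J_h^\pi=V_h^\pi-\tau N_h^\pi .$$

Priced rewards lie in $[R_{max}-\rho,R_{max}]$, where $\rho=2R_{max}+\tau$. The *exact VoI policy* $\pi^\tau$ maximizes $J^\pi$ by exact dynamic programming. It observes precisely when doing so raises the backed-up value by more than $\tau$.

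## 4 Generating Self-Correcting Macro-Actions

Fix any finite nonempty belief set $\mathcal B$, and set $A=1024\,\eta^{-3/2}$. We describe the planner for $k<1$. For $k=1$, omit the clipping and use only the score $f_1(x)=x$.

### 4.1 Value of Information with Clipped Backups

Start from $\Gamma_0=\{0\}$ and $M_0=0$, and write $\hat V_h(b)=\max_{\alpha\in\Gamma_h}b\cdot\alpha$. A *candidate* at horizon $h$ is a function

$$\beta(s)=r(s,\bar a)+\gamma\,\mathbb E[\alpha_Z(S')\mid s,\bar a],\tag{3}$$

specified by a decision $\bar a$ and a measurable choice of successors $\alpha_z\in\Gamma_{h-1}$.

For each $b\in\mathcal B$, keep one candidate maximizing $b\cdot\beta$, with ties resolved in favor of open loop. The kept candidate is open-loop exactly when the VoI computed from $\hat V_{h-1}$ is at most $\tau$. This is the test of [1], although closed-loop vectors now also pay the price $\tau$.

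Let $M_h$ be the supremum of all entries of the kept candidates. Clip them pointwise:

$$\Gamma_h=\{\max(\beta,\,M_h-5A\rho):\ \beta\text{ kept}\}.\tag{4}$$

A clipped vector can overstate the value of the plan it came from. The execution rule must make up the difference.

### 4.2 Chaining Decisions into Macro-Actions

The *deficit* of a kept candidate is $d_\beta=(M_h-\beta)/\rho\ge0$. Define

$$w=2/\eta,\qquad G=8/\sqrt\eta,\qquad\theta=\sqrt\eta/8,$$
$$u(x)=(\min\{x,5A\}-4A)_+,\qquad v(x)=(A-x)_+ .$$

We score deficits with five functions:

$$\begin{aligned}
f_1(x)&=\min\{x,5A\}&&\text{(nominal)},\\
f_2(x)&=\min\{x,5A\}+\eta A/4-u(x)^2/(2A)&&\text{(hedge)},\\
f_3(x)&=2A+8/\eta-v(x)^2/(2A)&&\text{(confirm)},\\
f_4(x)&=2A+G/2-G(w-x)_+-\theta v(x)^2/(2A)&&\text{(probe)},\\
f_5(x)&=2A&&\text{(restart)}.
\end{aligned}$$

Each is concave, nondecreasing and nonnegative on $[0,\infty)$, and constant on $[5A,\infty)$.

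**Selection rule.** At belief $b$ and horizon $h$, minimize $b\cdot f_i(d_\beta)$ over $i$ and the kept $\beta$. If $i=5$ attains the minimum, choose a $\beta$ with $\sup\beta=M_h$. Take the decision of the chosen $\beta$.

The nominal score is the usual choice of the best $\alpha$-vector. When all vectors are poor, the restart score selects the plan holding the largest entry, even if the agent knows it is in the wrong state for that plan. Contraction gives the agent a chance of joining a trajectory on which the plan works. The probe and confirm scores favor continuing while that chance remains credible. The hedge score absorbs the error introduced by clipping.

To form a macro-action, apply the selection rule and propagate the belief for as long as the chosen decision is open-loop. These updates are deterministic, so the entire chain is known before it is executed. The superscript $MA$ denotes the resulting policy.

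**Method Summary.** The backward pass is PBVI with a sensing price and the clipping step (4). The forward pass compares five scores per vector at the current belief. In a finite model, clipping adds $O(|\mathcal B||\mathcal S|)$ operations per stage. Each selection also costs $O(|\mathcal B||\mathcal S|)$, in addition to the belief update.

## 5 Analysis

Let $\operatorname{dist}(b,\mathcal B)=\min_{b'\in\mathcal B}\|b-b'\|_1$. We measure coverage of a policy $\pi$ started at $b_0$ by

$$\bar\delta(\pi)=\frac1{H_\gamma}\sum_{t<H}\gamma^t\,\mathbb E_\pi\operatorname{dist}(b_t,\mathcal B).$$

**Theorem 5.1.** *Let $K$ be as in (1). For every $\mathcal B$, every $b_0$ and every policy $\pi$,*

$$V_H^\pi(b_0)-V_H^{MA}(b_0)\le\tau\big(N_H^\pi(b_0)-N_H^{MA}(b_0)\big)+K H_\gamma\,\bar\delta(\pi).\tag{5}$$

The planner is given neither $\pi$ nor $\bar\delta(\pi)$.

**Corollary 5.2.** *If $\mathcal B$ is a $\delta_{\mathcal B}$-cover of the beliefs reachable from $b_0$ under $\pi^\tau$, or under an optimal policy, then (1) holds. If it instead covers the policy given by the exact, unpriced threshold recursion of [1, Eq. 5], then (1) holds with the additive $\tau$ doubled.*

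The coverage hypothesis has to concern a comparison policy. Read literally, [1] asks only that the *computed* policy be covered, and this is insufficient. Take two states and two actions, where action $a$ moves to state $a$. Let $R(\cdot,0)=0$, $R(0,1)=-1$, $R(1,1)=1/2$, $\gamma=1$ and $\tau=0$, and let $\mathcal B$ contain only the point mass at state $0$. Every $\alpha$-vector backup keeps action $0$, so the computed policy never leaves $\mathcal B$. Its regret is nevertheless $(H-3)/2$ for $H\ge3$.

The proof of Theorem 5.1 has two parts. Lemma 5.3 shows that the clipped value competes with every covered policy. Lemma 5.5 shows that the macro-action policy attains the clipped value.

### 5.1 Clipped Backup Error

**Lemma 5.3.** *For every $\pi$, $\hat V_H(b_0)\ge J_H^\pi(b_0)-KH_\gamma\bar\delta(\pi)$.*

*Proof.* The entries of $\Gamma_{h-1}$ lie in an interval of length $5A\rho$, so every candidate has oscillation at most $(5A+1)\rho$. By induction, all entries at horizon $h$ also lie in $\big(\sum_{t<h}\gamma^t\big)[R_{max}-\rho,R_{max}]$, since clipping preserves this interval. Thus every candidate has oscillation at most $K$.

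We now use the comparison argument of [2]. Let $b_*\in\mathcal B$ be nearest to $b$, and let $\beta_*$ be the candidate kept there. For any candidate $\beta$, optimality at $b_*$ and (2) give

$$b\cdot(\beta-\beta_*)\le(b-b_*)\cdot(\beta-\beta_*)\le K\operatorname{dist}(b,\mathcal B).$$

Clipping only increases $\beta_*$. Maximizing over the successors in (3) therefore gives, for every decision $\bar a$ with next belief $b'$,

$$\hat V_h(b)\ge b\cdot r(\cdot,\bar a)+\gamma\,\mathbb E\hat V_{h-1}(b')-K\operatorname{dist}(b,\mathcal B).$$

Apply this along the trajectory of $\pi$, multiply by $\gamma^t$, take expectations and sum. $\square$

### 5.2 Scores under Contractive Dynamics

For a nonnegative random variable $X$, put $F(X)=\min_i\mathbb Ef_i(X)$. The next lemma shows that the best score grows by at most the mean growth of the deficit.

**Lemma 5.4.** *Let $S\sim b$ and $X=d(S)$, where $d\ge0$. Given $S=s$, let $Y\in[0,5A]$ have law $P_s$. Suppose that:*

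1. *any two laws $P_s,P_{s'}$ have a common submeasure of mass $\eta$;*
2. *$\mathbb E[Y\mid s]=d(s)+g(s)$ for all $s$, where $g_0-1\le g\le g_0$ for a constant $g_0\ge0$;*
3. *either $F(X)$ is attained by some $i\le4$, or $\inf d=0$.*

*Then $F(Y)\le F(X)+\mathbb Eg(S)$.*

*Proof.* We first record two tools.

**Overlap.** By hypothesis 1, for nonnegative $\phi,\psi$ and any $s,s'$,

$$\mathbb E[\phi(Y)\mid s]+\mathbb E[\psi(Y)\mid s']\ge\eta\inf_y\{\phi(y)+\psi(y)\}.\tag{6}$$

For bounded $\chi$, apply (6) to $(\chi(d(s))-\chi(y))^2$ and $(\chi(d(s'))-\chi(y))^2$. Their sum is at least $\frac12(\chi(d(s))-\chi(d(s')))^2$. Averaging over independent $s,s'\sim b$ and then using Cauchy–Schwarz gives

$$\mathbb E(\chi(X)-\chi(Y))^2\ge\frac\eta2\operatorname{Var}\chi(X)\ge\frac\eta2\Pr(\chi(X)=0)\,\mathbb E\chi(X)^2.\tag{7}$$

**Concavity gaps.** Use the supergradients

$$f_2'=1-u/A,\qquad f_3'=v/A,\qquad f_4'=G\mathbf 1\{x<w\}+\theta v/A.$$

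Define $D_i(x,y)=f_i(x)+f_i'(x)(y-x)-f_i(y)\ge0$ and $\Delta_i=\mathbb ED_i(X,Y)$. A concave function with a $(1/A)$-Lipschitz derivative has gap at least $\frac A2(f'(x)-f'(y))^2$, as integration between $x$ and $y$ shows. Hence

$$D_2(x,y)\ge\frac{(u(x)-u(y))^2}{2A},\qquad D_3(x,y)\ge\frac{(v(x)-v(y))^2}{2A}.\tag{8}$$

Also $D_4\ge\theta D_3$, and $D_4(x,y)\ge G(y-w)_+$ whenever $x<w$.

Write $g=g_0-e$ with $0\le e\le1$. Hypothesis 2 gives

$$\mathbb Ef_i(Y)-\mathbb Ef_i(X)-\mathbb Eg=g_0\big(\mathbb Ef_i'(X)-1\big)+\mathbb E[(1-f_i'(X))e(S)]-\Delta_i .$$

So if $i\in\{2,3,4\}$ attains $F(X)$, it suffices to prove

$$\mathbb Ef_i'(X)\le1\qquad\text{and}\qquad\Delta_i\ge\mathbb E(1-f_i'(X))_+ .\tag{9}$$

The first condition is automatic for $i=2,3$. The second holds whenever $\Delta_i\ge1$. We now consider each possible minimizer, using $\eta A\ge1024$ throughout.

**Case 1: nominal.** If $d\le5A$ everywhere, then $\mathbb Ef_1(Y)=\mathbb EY=F(X)+\mathbb Eg$.

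Otherwise some $s_1$ has $d(s_1)>5A$, and so $\mathbb E[5A-Y\mid s_1]\le1$. For any $s$, let $\nu$ be a common submeasure of $P_s$ and $P_{s_1}$ with mass $\eta$. Since $u(y)\ge A-(5A-y)$ on $[0,5A]$, we have $\int u\,d\nu\ge\eta A-1$. Thus

$$\mathbb E[u(Y)^2\mid s]\ge(\eta A-1)^2/\eta\ge\eta A^2-2A.$$

Hypothesis 2 implies $d\le5A+1$, so $\mathbb EY\le F(X)+1+\mathbb Eg$. Therefore

$$\mathbb Ef_2(Y)\le\mathbb EY-\eta A/4+1\le F(X)+\mathbb Eg.$$

**Case 2: hedge.** Comparison with $f_1$ gives $\mathbb Eu(X)^2\ge\eta A^2/2$. Comparison with $f_5$ gives $\mathbb Ef_2(X)\le2A$. Since $f_2\ge4A$ wherever $u>0$, we have $\Pr(u(X)=0)\ge1/2$. By (7) and (8),

$$\Delta_2\ge\frac{\eta\,\mathbb Eu(X)^2}{8A}\ge\frac{\eta^{3/2}A}{8\sqrt2}\cdot\frac{\sqrt{\mathbb Eu(X)^2}}A\ge\frac{\mathbb Eu(X)}A .$$

This proves (9).

**Case 3: confirm.** Put $Q=\mathbb Ev(X)^2/(2A)$. Comparison with $f_5$ gives $Q\ge8/\eta$. The function $f_3-f_1$ is at least $A$ on $[0,A]$ and at least $-3A$ elsewhere. Its mean is nonpositive, so $\Pr(X>A)\ge1/4$. By (7) and (8), $\Delta_3\ge\eta Q/8\ge1$.

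**Case 4: probe.** Define $Q$ as above and put $q=\Pr(X<w)$. The constants satisfy

$$w\le A/4,\qquad Gw=A/64,\qquad G=\eta A/128,\qquad\theta=\eta G/64\le1/8.$$

Hence $Q\ge qA/4$ and $G\,\mathbb E(w-X)_+\le Gwq\le Q/16$.

Comparison with $f_3$ gives $Q\le8/\eta+Q/16+Q/8$, so $Q\le16/\eta$. Comparison with $f_5$ gives $G/2\le Gwq+\theta Q\le Gwq+G/4$. Together these imply

$$\eta/8\le q\le64/(\eta A).$$

In particular, $\mathbb Ef_4'(X)\le Gq+\theta\le1$. Markov's inequality also gives

$$q':=\Pr(X\ge3A/4)\ge1-32Q/A\ge1/2.$$

Take $s,s'$ with $d(s)<w$ and $d(s')\ge3A/4$.

- If $y\ge A/2$, then $qD_4(d(s),y)\ge\eta GA/32=256/\eta$.
- If $y<A/2$, then $q'D_4(d(s'),y)\ge\frac\theta2\cdot\frac{(A/4)^2}{2A}=2/\eta$.

Apply (6) to these two functions of $y$. Average $s$ and $s'$ over $b$ conditioned on the disjoint events $\{X<w\}$ and $\{X\ge3A/4\}$, respectively. This gives $\Delta_4\ge2$ and proves (9).

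**Case 5: restart.** By hypothesis 3 we may assume $\inf d=0$. If $g_0\ge1$, then $g\ge0$ and $F(Y)\le2A$ suffices.

Otherwise some $s_0$ has $\mathbb E[Y\mid s_0]\le1$. A common submeasure of $P_s$ and $P_{s_0}$ gives $\mathbb E[(w-Y)_+\mid s]\ge\eta w-1=1$ for every $s$. Therefore

$$\mathbb Ef_4(Y)\le2A-G/2\le2A-1\le F(X)+\mathbb Eg.\qquad\square$$

### 5.3 Attaining the Clipped Value

**Lemma 5.5.** *For every belief $b$ and every $h\le H$, $J_h^{MA}(b)\ge\hat V_h(b)$.*

*Proof.* Define

$$U_h(b)=M_h-\rho\min_{i,\ \alpha\in\Gamma_h}b\cdot f_i\big((M_h-\alpha)/\rho\big).$$

The scores are constant beyond $5A$, so this minimum equals the one in the selection rule. The score $f_1$ shows $U_h\ge\hat V_h$, and $U_0=0$. By induction, it suffices to prove that the selected decision $\bar a$, with next belief $b'$, satisfies

$$U_h(b)\le b\cdot r(\cdot,\bar a)+\gamma\,\mathbb EU_{h-1}(b').\tag{10}$$

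Let $\beta$ be the selected candidate, with successors $\alpha_z$. For $S\sim b$, set

$$X=d_\beta(S),\qquad Y=\frac{\gamma(M_{h-1}-\alpha_Z(S'))}\rho,\qquad g(s)=\frac{r(s,\bar a)+\gamma M_{h-1}-M_h}\rho .$$

Then $U_h(b)=M_h-\rho F(X)$, and $Y\in[0,5A]$ by (4). We check the hypotheses of Lemma 5.4.

1. The variable $Y$ depends on $S$ only through $S'$, so its conditional laws inherit the overlap of the transitions.
2. Equation (3) gives $\mathbb E[Y\mid s]=d_\beta(s)+g(s)$. Take $g_0=(R_{max}+\gamma M_{h-1}-M_h)/\rho$. This is nonnegative because every candidate is at most $R_{max}+\gamma M_{h-1}$.
3. The selection rule ensures $\inf d_\beta=0$ when the restart score is minimal.

Thus $F(Y)\le F(X)+\mathbb Eg$. For $k=1$, where $F$ is the expectation, this holds with equality.

Concavity and $f_i(0)\ge0$ give $\gamma f_i(x)\le f_i(\gamma x)$. Bounding $U_{h-1}(b')$ below with the vector $\alpha_Z$ and the score that attains $F(Y)$, we obtain

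$$\gamma\,\mathbb EU_{h-1}(b')\ge\gamma M_{h-1}-\rho F(Y)\ge\gamma M_{h-1}-\rho F(X)-\rho\,\mathbb Eg=U_h(b)-b\cdot r(\cdot,\bar a).$$

This is (10). $\square$

**Analysis Summary.** Clipping makes the cost of moving from a belief point to a nearby belief independent of the horizon. Under contraction, the five scores ensure that the clipped value is achieved, including at beliefs far from $\mathcal B$.

*Proof (Theorem 5.1).* Lemmas 5.3 and 5.5 give $J_H^{MA}(b_0)\ge J_H^\pi(b_0)-KH_\gamma\bar\delta(\pi)$. Substitute $J=V-\tau N$. $\square$

*Proof (Corollary 5.2).* An optimal policy has priced value at least $V_H^*-\tau H_\gamma$, and hence so does $\pi^\tau$. The unpriced threshold recursion loses at most $\tau$ per backup. Its policy therefore has reward at least $V_H^*-\tau H_\gamma$ and priced value at least $V_H^*-2\tau H_\gamma$. In each case, apply (5) with $N_H^{MA}\ge0$ and $\bar\delta(\pi)\le\delta_{\mathcal B}$. $\square$

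## 6 Hard Instances

We now show that a better bound cannot come from adding belief points, searching online, or any other polynomial-time method. Take finite rational models with $\gamma=R_{max}=1$ and $\tau=0$. An *efficient planner* is a randomized algorithm that receives the model, $\mathcal B$ and $\delta$, and selects each action in time polynomial in the input length and $H$.

**Theorem 6.1.** *Fix $C\ge1$ and $0<\varepsilon<1$. Unless NP = RP, no efficient planner guarantees either of the following bounds on its loss against every policy whose reachable beliefs are $\delta$-covered by $\mathcal B$:*

*(a) $C\delta H(1-k)^{-3/2+\varepsilon}$, on all models with $k<1$;*

*(b) $C\delta H^{2-\varepsilon}(1+L)^C$, on all models, where $L$ is the largest Lipschitz constant of $V_h^*$, $h\le H$, on the belief simplex.*

*Proof.* We use the hidden-clause device of Papadimitriou and Tsitsiklis [14]. Fix a CNF formula with $n\ge2$ variables and $m$ clauses.

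A *round* has states $(i,c)$, where $i\in\{1,\dots,n\}$ is observed and $c$ is a hidden clause or $\varnothing$. At position $i$ the agent plays a bit for variable $i$, and $c$ becomes $\varnothing$ if that bit satisfies it. The round *fails* if $c\ne\varnothing$ after the last bit. A *full* round starts with a uniform clause. A *light* round starts with a uniform clause with probability $\delta/2$, and with $\varnothing$ otherwise. During a light round, the belief is within $\delta$ of the point mass at $(i,\varnothing)$.

Let $E$ be the event that the planner plays a satisfying assignment in some round. For satisfiable formulas, we show that either guarantee forces $\Pr(E)\ge1/2$ in a model of polynomial size and horizon. Simulating one episode and checking the assignments played then places SAT in RP.

**(a)** Let $\ell$ be a multiple of $10$, and put

$$\eta=\ell^{-2},\qquad H=\ell^3/10,\qquad\delta=40mn/H.$$

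Choose $\ell$ polynomial in $mn$ and large enough that $\delta\le1$, $\eta n\le1/2$ and $400Cmn\,\ell^{-2\varepsilon}\le1/10$.

The states are the round states, a corridor $p_1,\dots,p_\ell$, and a lost state $x$. Round states pay $1$. All other states pay $0$ and emit the same null observation. The process starts with a light round. The actions are the two bits and *walk*.

- A bit moves every state to $p_1$ with probability $\eta$. Otherwise, round states advance and all other states move to $x$. A failed round leads to $x$, and a passed round to a new light round.
- Walk moves every state to $x$ with probability $\eta$. Otherwise, it advances the corridor, with $p_\ell$ leading to a new light round, and moves all other states to $x$.

Thus $k\le1-\eta$, and the bound in (a) is at most $H/10$.

The comparison policy plays a satisfying assignment during rounds and walks elsewhere. Its beliefs are $\delta$-covered by the point masses at $(i,\varnothing)$ and $x$, together with the $\ell$ beliefs that put mass $(1-\eta)^{j-1}$ on $p_j$ and the rest on $x$. This set does not depend on the assignment. At any time, the policy is outside a round only if it entered the corridor in the last $\ell$ steps or was lost during an earlier passage. This has probability at most $\eta\ell+H\eta^2\ell\le1/5$. Its value is at least $0.8H$, so the planner must earn at least $0.7H$.

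Now fix the planner's random bits. At the start of a round, the actions it would take if uninterrupted are determined and independent of the new clause. Whether they include a walk, form an unsatisfying assignment or form a satisfying one, the round leads to $x$ or to $E$ with probability at least

$$(1-\eta)^n\frac{\delta}{2m}\ge\frac\delta{4m}.$$

The expected reward until $x$ or $E$ first occurs is therefore at most $4mn/\delta=H/10$.

After the first visit to $x$, observations are null until a new round begins, so the planner follows a fixed action sequence. A return requires a jump to $p_1$ at a bit that is followed by $\ell$ walks. The sequence has at most $H/\ell$ such positions, so a return has probability at most $\eta H/\ell=1/10$. The planner therefore earns at most $H/5+H\Pr(E)$, which forces $\Pr(E)\ge1/2$.

**(b)** Put $\delta=20mn/H$ and $j_*=\lceil m\ln(10H)\rceil$. Rounds now carry an observed level $j\in\{0,\dots,j_*\}$, and the only actions are bits. Level $0$ uses light rounds and pays $1$ per step. Other levels use full rounds and pay $0$. Failing a round sets the level to $j_*$, and passing sets it to $\max\{j-1,0\}$. The process starts at level $0$.

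Repeating a satisfying assignment earns $H$. Its beliefs are $\delta$-covered by the $n$ point masses at $(i,\varnothing)$ on level $0$.

Any policy can be modified, without loss from any state, to repeat that assignment once it first observes a new round. The value of a modified policy is linear in the belief, with coefficients in $[h-(j_*+1)n,\,h]$. Since $V_h^*$ is the maximum of these functions, $L\le(j_*+1)n=O(mn\log H)$. For a sufficiently large $H$ polynomial in $mn$, we thus have $\delta\le1$, and the bound in (b) is at most $H/10$.

The planner's expected reward until its first failure or $E$ is at most $2mn/\delta=H/10$. Returning to level $0$ without $E$ requires passing $j_*$ consecutive full rounds with unsatisfying assignments. This has probability at most $H(1-1/m)^{j_*}\le1/10$. Hence $0.9H\le H/5+H\Pr(E)$, and again $\Pr(E)\ge1/2$. $\square$

## 7 Conclusion

When the open-loop dynamics contract, an average cover of one good policy suffices for VoI macro-actions with regret linear in the horizon. The guarantee needs no Lipschitz assumption and no condition on the sensor, and the planner has the same order of cost as PBVI. Its exponent in $1/(1-k)$ is optimal among efficient planners unless NP = RP.

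The numerical constant is large and has not been optimized. When $k=1$, Theorem 5.1 retains its average-coverage and sensing refinements, but its dependence on the horizon is quadratic. Theorem 6.1(b) shows that this is essentially unavoidable for general models.

## Broader Impact

These results are theoretical, and the planner has not been evaluated experimentally. They assume a correct model and exact belief updates. They bound expected reward and do not certify the safety of individual recovery attempts.
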